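\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{informalA}{Theorem 1}
\newtheorem*{informalB}{Theorem 2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\Ot}{\widetilde{O}}

\title{From Expected Regret to High Probability Bounds:\\ A Black-Box Reduction for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for adversarial bandits are usually proved in expectation first. High-probability bounds come later, one problem at a time, as happened for cross-learning contextual bandits. We show that this second step can be done once for all problems in which the learner observes its own loss. Suppose an algorithm with horizon $n$ has expected regret at most $\sqrt{dn}$, even when the adversary may end the game early. If the adversary is adaptive and may set all losses to zero, this is just the ordinary expected regret bound. Using the algorithm as a black box, with one query per round, we obtain regret $\Ot(\sqrt{dT\log(1/\delta)})$ with probability $1-\delta$. This is optimal up to logarithmic factors, and it needs no assumption on the decisions, the remaining feedback, or the design of the algorithm. We also determine what is possible when the expected bound holds only at a fixed horizon against an oblivious adversary. The best general guarantee is then of order $(d\log(1/\delta))^{1/3}T^{2/3}$, up to logarithmic factors. As an application, we obtain a high-probability $\sqrt{T}$ bound for oracle-efficient contextual bandits with adversarial losses.
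\end{abstract}

\section{Introduction}

In an adversarial bandit problem, a learner makes a decision in each of $T$ rounds and sees the loss of that decision, possibly with some side information. Its regret is the amount by which its total loss exceeds that of a comparator. Regret can be very negative, so a small expectation says little about a single run. For example, EXP3 has expected regret of order $\sqrt{T}$, yet it can suffer linear regret with constant probability \citep[Chapter 11]{LS20}.

For this reason, many bandit problems have been solved twice. Cross-learning contextual bandits \citep{Balseiro19} are a recent example. \citet{SZ23} obtained $\Ot(\sqrt{KT})$ expected regret with $K$ arms and an unknown context distribution. \citet{HH24} then proved the same rate with high probability, by a detailed study of the epochs of that algorithm. They asked whether their technique carries over to epoch-based algorithms for other problems. Behind this lies a more basic question:
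\begin{center}
\emph{When does a bound on expected regret imply that the same bound is attainable with high probability?}
\end{center}

We answer this question for all problems in which the learner observes its own loss. The deciding property is whether the expected bound still holds when the game is stopped at a random time.

\begin{informalA}[Informal]
Suppose that for each horizon $n\le T$, an algorithm has expected regret at most $\sqrt{dn}$ at every stopping time. Then a black-box reduction, which queries the algorithm once per round, has regret $\Ot(\sqrt{dT\log(1/\delta)})$ with probability $1-\delta$.
\end{informalA}

An adaptive adversary can stop the game by setting all later losses to zero. So against such adversaries, \emph{every expected regret bound of this form yields a high-probability bound of the same order}. The standard analysis of mirror descent with unbiased loss estimates also gives the hypothesis, by optional stopping. Without the hypothesis the conclusion is false, and we find the exact exponent.

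\begin{informalB}[Informal]
If the bound $\sqrt{dn}$ holds only at the horizon and against oblivious adversaries, then a black-box reduction has regret $\Ot(d^{1/3}T^{2/3})$ with high probability. There are problems of this kind on which no algorithm does better.
\end{informalB}

Formal statements and applications are in Section~\ref{sec:main}.

\subsection{Technical Overview}

The usual way to boost confidence is to run independent copies and follow the best one. Here this fails. A copy may have large regret with probability close to one, and balance it by a rare event on which its regret is close to $-T$.

\paragraph{Stopping at negative regret.} Let $R$ be the expected regret bound, and stop a copy as soon as its regret falls below $-CR$, for a large constant $C$. The stopped regret is bounded below, so Markov's inequality applies. With good probability, the regret of the copy stays below $O(CR)$ until it reaches $-CR$ or the game ends. Among logarithmically many copies, at least one behaves in this way with high probability. If it reaches $-CR$, we imagine switching to a fresh group of copies. The gain of $CR$ pays for the switch, so the number of switches does not matter.

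\paragraph{Restarting at unknown times.} The learner cannot observe regret, so it does not know when these switches should happen. We keep copies on all dyadic epochs and let a bandit algorithm, the \emph{master}, choose among them. The switches then appear only in the analysis. Copies on short epochs are trained rarely, and a copy that does visibly worse than the master is no longer trained. This bounds the cost of training.

\paragraph{Dependence between copies.} An adaptive adversary sees all the copies, so their failures are not independent. We use the fact that at most one copy changes state in each round. For each copy, consider the largest probability with which any adversary could make it fail from its current state. The product of these numbers is a supermartingale, which gives the same bound as independence would.

\subsection{Related Works}

High-probability bounds for $K$-armed bandits go back to EXP3.P \citep{Auer02}. \citet{Neu15} simplified them using the implicit exploration of \citet{Kocak14}. Separate arguments were developed for linear bandits \citep{Bartlett08,AR09,Lee20,ZL22,Mayo26}, feedback graphs \citep{Luo23}, $m$-sets \citep{BCC26} and cross-learning \citep{HH24}. These works use the structure of a particular family of loss estimators. They often give better logarithmic factors than ours, and some give data-dependent bounds.

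The closest general result is by \citet{Foster22}. They bound the optimal high-probability regret from above and below in terms of a convexified decision-estimation coefficient. Their bounds differ by a factor involving the logarithm of the number of decisions, and their algorithm solves a minimax problem over the whole model class in each round. For cross-learning, that logarithm is linear in the number of contexts. To our knowledge, no black-box reduction from expected to high-probability regret was known for adversarial bandits.

Several of our tools are borrowed. The master is the fixed-share version of EXP3-IX \citep{HW98,Neu15}, and running a bandit algorithm over bandit algorithms follows \citet{Agarwal17}. Copies on dyadic intervals are standard in non-stationary learning \citep{Daniely15}, and are run with scale-dependent probabilities by \citet{WL21}; see also \citet{Zhang26}. \citet{BLE17} use negative regret to pay for restarts in convex bandits, where the learner detects it from its loss estimates. Our product argument is in the spirit of direct product theorems for decision trees \citep{NRS99}.

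\section{Problem Statement}

An \emph{environment} $z$ assigns to each decision $x$ a distribution $z(\cdot\mid x)$ over pairs $(\ell,o)$. Here $\ell\in[0,1]$ is a loss and $o$ is an arbitrary observation. In round $t$, the adversary picks $z_t$ from a set $\cZ$. Without seeing it, the learner picks $x_t$, and then observes $(\ell_t,o_t)\sim z_t(\cdot\mid x_t)$. An \emph{oblivious} adversary fixes $z_1,\dots,z_T$ in advance. An \emph{adaptive} adversary sees everything that happened in earlier rounds, including the learner's internal state. All spaces are standard Borel and all maps are measurable.

There is a finite set $\Pi$ of comparators. Comparator $\pi$ has loss $b(\pi,z)\in[0,1]$ in environment $z$. We write $b_t(\pi)=b(\pi,z_t)$ and
\[
\Reg_t=\max_{\pi\in\Pi}\sum_{r=1}^t\bigl(\ell_r-b_r(\pi)\bigr).
\]
Taking $\Pi=\{\pi\}$ gives the regret against an arbitrary fixed policy, whose expectation is the pseudo-regret. This case suffices for oblivious adversaries, since the best comparator is then deterministic. A larger $\Pi$ gives regret against the best comparator in hindsight.

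Our reductions do not know $\cZ$, and they use $\Pi$ only through $\log|\Pi|$. So $\cZ$ may depend on unknown parameters, such as a context distribution or a transition kernel. In contextual problems and episodic MDPs, a decision is a policy, which only has to be evaluated at the contexts or states that occur.

A \emph{base algorithm} $\cA_n$ with horizon $n$ starts in a fixed state and has two operations. A \emph{query} draws a fresh random seed and computes a decision from the state and the seed, leaving the state unchanged. An \emph{update} computes a new state from the state, the seed and the feedback. Every randomized algorithm can be written in this way.

\begin{definition}\label{def:stop}
Fix a type of adversary, oblivious or adaptive. The base algorithms have \emph{stopped regret parameter} $d$ if, for every $n\le T$, every adversary of that type, and every stopping time $\tau\le n$ of the full history, $\cA_n$ satisfies
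\[
\E[\Reg_\tau]\le\sqrt{dn}.
\]
\end{definition}

Call an environment \emph{null} if all decisions and comparators have the same constant loss in it. If the adversary is adaptive and $\cZ$ contains a null environment, Definition~\ref{def:stop} is equivalent to the ordinary bound $\E[\Reg_n]\le\sqrt{dn}$, because the adversary can play the null environment after time $\tau$.

\section{The Reduction}

\subsection{Intuition behind the Reduction}

We ignore logarithmic factors in this subsection and put $R=\sqrt{dT}$. Consider a copy of the base algorithm that lives for $h$ rounds and is trained in each of them with probability $p$. Its regret on the training rounds is about $\sqrt{dph}$. If we queried it in all $h$ rounds, its regret would be $1/p$ times larger, namely $\sqrt{dh/p}$.

We choose $p\approx h/T$, which makes this quantity equal to $R$ for every $h$. Any suffix of the game is a union of logarithmically many dyadic epochs, so a fresh start at any time costs about $R$.

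With the same choice, the rates $p$ of all copies on all dyadic epochs sum to about one. We stop training a copy once its importance-weighted loss exceeds that of the master by about $R$. Training it then costs about $pR$ more than following the master would have, and the total cost is about $R$.

\subsection{A Formal Description of the Reduction}

Let $T=2^L$. Logarithms are natural. Define
\begin{gather*}
m=\lceil\log(9T/\delta)\rceil,\qquad M=mL,\qquad D=d+L+\log|\Pi|,\\
\rho=\sqrt{DMT},\qquad \Lambda=L\rho,\qquad \eta=L/\rho,\qquad\theta=610\Lambda .
\end{gather*}
Our regret bound will be $1221\Lambda$. We assume that this is less than $T$, since otherwise any algorithm attains it.

Let $B$ be the power of two in $[\rho,2\rho)$. The set $\cJ$ of \emph{slots} consists of the pairs $j=(k,i)$ with $B\le2^k\le T$ and $i\in[m]$. The \emph{epochs} of this slot are the intervals $((e-1)2^k,e2^k]$ for $e=1,\dots,T/2^k$. Its training rate and base horizon are
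\[
p_j=\frac{2^k}{MT},\qquad n_j=\lceil2^kp_j\rceil .
\]
Put $p_0=1-\sum_{j\in\cJ}p_j$. In each of its epochs, slot $j$ holds a new \emph{copy} of $\cA_{n_j}$. A copy that has received $n_j$ updates returns to its initial state. We call each execution of $\cA_{n_j}$ from its initial state a \emph{run}.

\begin{algorithm}[ht]
\caption{From expected regret to high probability}\label{alg}
Let $q_1$ be uniform on $\cJ$. For $t=1,\dots,T$:
\begin{enumerate}
\item In every slot $j$ whose epoch begins in round $t$, place a new copy, mark it active, and set $G_j=0$.
\item Independently draw $J_t\in\{0\}\cup\cJ$ with $\Pr(J_t=j)=p_j$, and $H_t\sim q_t$.
\item If $J_t$ is an active slot, query its copy, play the decision, and update that copy.\\
Otherwise, query the copy in slot $H_t$, play the decision, and update no copy.
\item Put $w_{t,j}=\indi(J_t=j)/p_j$ and $y_t=w_{t,0}\,\ell_t$. For $j\in\cJ$, set
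\[
\hl_{t,j}=\frac{y_t\indi(H_t=j)}{q_{t,j}+2\eta},\qquad
q_{t+1,j}=\Bigl(1-\frac1T\Bigr)\frac{q_{t,j}e^{-\eta\hl_{t,j}}}{\sum_{j'}q_{t,j'}e^{-\eta\hl_{t,j'}}}+\frac1{T|\cJ|}.
\]
\item For every active slot $j$, add $w_{t,j}\ell_t-y_t$ to $G_j$. If now $G_j>\theta$, \emph{retire} the copy.
\end{enumerate}
\end{algorithm}

A retired copy is inactive for the rest of its epoch. It keeps its state and can still be queried. Algorithm~\ref{alg} stores at most $M$ copies. Each round uses one query, at most one update, and $O(M)$ arithmetic operations.

\section{Main Result and Analysis}\label{sec:main}

\begin{theorem}[Formal]\label{thm:main}
Suppose the base algorithms have stopped regret parameter $d$ against oblivious (respectively, adaptive) adversaries. Let $\delta\in(0,1)$. Against every adversary of the same type, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max_{t\le T}\Reg_t\le1221\Lambda
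=O\Bigl((\log T)^{3/2}\sqrt{\bigl(d+\log(T|\Pi|)\bigr)\,T\log(T/\delta)}\Bigr).
\]
\end{theorem}

We have not optimized the constants. If $T$ is not a power of two, round it up; the base horizons used are at most half of the rounded value. Three remarks describe the scope of the theorem.
\begin{itemize}
\item \emph{The hypothesis is necessary.} If an algorithm has $\max_{t\le n}\Reg_t\le R$ with probability $1-1/n$, then $\E[\Reg_\tau]\le R+1$ for every $\tau\le n$.
\item \emph{The product $d\log(1/\delta)$ is necessary.} For $K$-armed bandits one can take $d=O(K\log K)$. Every algorithm has regret $\Omega(\sqrt{KT\log(1/\delta)})$ with probability $\Omega(\delta)$ on some loss sequence, for small $\delta$ and $T\gtrsim K\log(1/\delta)$ \citep{GL16}.
\item \emph{Slower rates are preserved.} A base bound $Cn^\alpha$ with $\alpha\ge1/2$ gives $d=C^2T^{2\alpha-1}$, so $\sqrt{dT}=CT^\alpha$. However, an additive term $A$ in the base bound becomes $\sqrt{AT}$.
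\end{itemize}

\begin{theorem}[Formal]\label{thm:obl}
Let $m=\lceil\log(9T/\delta)\rceil$.
\begin{enumerate}
\item[(a)] Suppose that $\cA_n$ has $\E[\Reg_n]\le\sqrt{dn}$ against oblivious adversaries for every $n\le T$. There is a reduction, using one query per round, that against every oblivious adversary has
\[
\Reg_T=O\bigl(((d+m)m)^{1/3}T^{2/3}\bigr)
\]
with probability at least $1-\delta$.
\item[(b)] Let $d\ge1$, $\delta\le1/4$ and $T\ge d\log(1/\delta)$. There is a problem with $|\Pi|=2T$, in which one unknown environment from a finite family is used in all rounds, with the following properties. One algorithm has $\E[\Reg_n]\le\sqrt{dn}$ for all $n$ and all environments in the family. Every algorithm has, in some environment of the family,
\[
\Pr\Bigl(\Reg_T\ge\tfrac14\bigl(d\log(1/\delta)\bigr)^{1/3}T^{2/3}\Bigr)\ge\delta .
\]
\end{enumerate}
\end{theorem}

The two parts match up to a constant when $d\ge m$ and $\delta\le1/T$. Below we outline the proof of Theorem~\ref{thm:main}. Complete proofs of both theorems are in the appendix.

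\subsection{Regret Decomposition}

The variable $y_t$ is an unbiased estimate of the master's loss in round $t$. We write
\begin{equation}\label{eq:decomp}
\Reg_t=\underbrace{\sum_{r=1}^t(\ell_r-y_r)}_{\mathbf{train}}+\underbrace{\max_{\pi\in\Pi}\sum_{r=1}^t\bigl(y_r-b_r(\pi)\bigr)}_{\mathbf{master}} .
\end{equation}
Up to a bounded martingale, $\mathbf{train}$ is the sum of $p_jG_j$ over all copies created so far. The retirement rule bounds it by $O(\Lambda)$, whatever the base algorithm does. The main work is to bound $\mathbf{master}$.

\subsection{Identifying a Good Chain}\label{sec:chain}

Fix a multiple $s$ of $B$ with $0\le s<T$. The binary expansion of $T-s$ splits $(s,T]$ into dyadic epochs of strictly increasing lengths, each at least $B$. For $i\in[m]$, \emph{chain $i$} follows the $i$-th copy on each of these epochs. That is, in round $t>s$ it occupies slot $j_t=(k,i)$, where $2^k$ is the length of the piece containing $t$. Each of these copies is new when the chain reaches it.

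Let $\zeta$ be the first round $t>s$ at the end of which the copy in slot $j_t$ is retired, and let $\zeta=T$ if there is none. Write $w_t=w_{t,j_t}$, and define
\[
Y_t=\max_{\pi\in\Pi}\sum_{r=s+1}^tw_r\bigl(\ell_r-b_r(\pi)\bigr),\qquad s\le t\le\zeta .
\]
This is the importance-weighted regret of the chain on its training rounds. The symbols $j_t,w_t,\zeta,Y_t$ all depend on $s$ and $i$.

\begin{definition}
A chain \emph{fails} if there is a round $t\le\zeta$ with $Y_t>600\Lambda$ and $Y_r>-10\Lambda$ for all $r\in[s,t]$.
\end{definition}

The stopped regret bound shows that, for a typical training schedule, a chain fails with probability at most $1/32$. The product argument then shows that, with high probability, every $s$ has a chain that does not fail and whose estimates are accurate.

\subsection{Analysis along a Good Chain}

Follow such a chain until $Y_t\le-10\Lambda$, or its copy is retired, or the game ends. On this stretch the master's regret is at most $Y_t+9\Lambda\le609\Lambda$.

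If $Y_t$ reaches $-10\Lambda$, the master's regret on the stretch is at most $-\Lambda$. If the copy is retired, the master has beaten it by $\theta=610\Lambda$, and its regret is again at most $-\Lambda$. In both cases the gain covers the rounds until the next multiple of $B$, where we choose a new chain. Only the last stretch contributes positive regret, so $\mathbf{master}\le609\Lambda$.

\subsection{Applications}

Consider first contextual bandits with $K$ actions, $N$ policies, and i.i.d.\ contexts from a distribution that the learner can sample. The policy class is accessed through an offline optimization oracle. \citet{BH26} recently obtained $\sqrt T$ regret in expectation for this problem. Their analysis gives a stopped bound.

\begin{corollary}\label{cor:oracle}
In this setting, an oracle-efficient algorithm has regret $\Ot(\sqrt{KT\log(2N)\log(1/\delta)})$ with probability $1-\delta$, for any $\delta\le1/2$. For loss functions fixed in advance, this holds against the best policy in hindsight on the realized contexts. For loss functions chosen adaptively before each context is drawn, it holds against any fixed policy.
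\end{corollary}

Next consider cross-learning, where playing an arm reveals its loss under every context. In Appendix~\ref{app:cross} we give a base algorithm with $d=36K\log K$ and a short analysis. This recovers the rate of \citet{HH24}, with a different algorithm and with no concentration argument specific to the problem.

\begin{corollary}\label{cor:cross}
For cross-learning with an unknown context distribution and any $\delta\le1/2$, there is an efficient algorithm with regret $\Ot(\sqrt{KT\log(1/\delta)})$ with probability $1-\delta$ against any fixed policy. The losses may be chosen adaptively.
\end{corollary}

Often the statement of an expected bound is all that is needed. For $k$-dimensional linear bandits, \citet{Wei26} proves that a perturbed-leader algorithm has pseudo-regret $\Ot(k^{5/4}\sqrt n)$ against adaptive adversaries. Theorem~\ref{thm:main} turns this into a high-probability bound against each fixed action. For linear MDPs with aggregate feedback, \citet{LWZ26} prove a $\sqrt n$ expected bound in polynomial time against oblivious adversaries. Theorem~\ref{thm:obl}(a) turns this into a $T^{2/3}$ bound with high probability.

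\section{Conclusions}

When the learner observes its own loss, an expected regret bound that holds at stopping times can be made to hold with high probability, at a logarithmic cost in regret and memory. Without stopping, the best general exponent is $2/3$. Three questions remain open. Our reduction uses the observed losses, so it does not cover partial monitoring. It does not preserve additive lower-order terms or data-dependent bounds. Finally, in Theorem~\ref{thm:obl}(b) some decision is better than every comparator, and we do not know whether the separation persists when every decision is a comparator.

\appendix

\section{Useful Lemmas}

Throughout, $\E_t$ is the expectation conditional on rounds $1,\dots,t-1$ and on $z_t$. Let $f_{t,j}$ be the mean loss under $z_t$ of a decision obtained by querying the copy in slot $j$ in round $t$. It is determined by the same information.

\begin{lemma}\label{lem:conc}
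Let $U$ be a finite set. Let $X^u_{t,i}$, for $t\in[T]$, $i\in[m]$ and $u\in U$, be bounded random variables determined by the end of round $t$. Suppose that in each round there is at most one $i$ for which some $X^u_{t,i}$ is nonzero. Put
\[
W^u_{t,i}=\sum_{r\le t}\bigl(X^u_{r,i}-\E_r[e^{X^u_{r,i}}-1]\bigr).
\]
\begin{enumerate}
\item[(a)] For fixed $i$, $u$ and $c>0$, we have $\Pr(\max_tW^u_{t,i}>c)\le e^{-c}$.
\item[(b)] With probability at least $1-e^{-m}$, fewer than $m/8$ indices $i$ have $\max_{t,u}W^u_{t,i}>16+\log|U|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S\subseteq[m]$ and an element $u_i$ for each $i\in S$, and drop the superscripts. Replace $X_{t,i}$ by zero in all rounds after $W_{\cdot,i}$ first exceeds $c$. Since at most one term is nonzero,
\[
\E_t\exp\Bigl(\sum_{i\in S}X_{t,i}\Bigr)=1+\sum_{i\in S}\E_t[e^{X_{t,i}}-1]\le\exp\Bigl(\sum_{i\in S}\E_t[e^{X_{t,i}}-1]\Bigr).
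\]
Thus $\exp(\sum_{i\in S}W_{t,i})$ is a supermartingale starting at one. By Markov's inequality, all indices in $S$ exceed $c$ with probability at most $e^{-c|S|}$. This proves (a). For (b), take $c=16+\log|U|$ and a union bound over all $S$ of size $\lceil m/8\rceil$ and all choices of $(u_i)$. The total is at most $2^me^{-2m}\le e^{-m}$.
\end{proof}

The next lemma is the usual analysis of fixed share with implicit exploration \citep{HW98,Neu15}.

\begin{lemma}\label{lem:master}
Consider steps 2--4 of Algorithm~\ref{alg} with any slot set $\cJ$, any $\eta>0$, $T\ge2$ and $p_0\ge1/2$. Then
\begin{equation}\label{eq:ix}
\E_t[e^{\eta\hl_{t,j}}-1]\le\eta f_{t,j}.
\end{equation}
Moreover, with probability at least $1-e^{-m}$, every interval $I\subseteq[T]$ and every slot $j$ satisfy
\[
\sum_{t\in I}(y_t-\hl_{t,j})\le\frac{\log(T|\cJ|)+2}{\eta}+3\eta|\cJ|T+3m .
\]
\end{lemma}

\begin{proof}
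Since $y_t\le2$, the number $x=\eta\hl_{t,j}$ is at most $2\eta/(q_{t,j}+2\eta)<1$. Hence
\[
e^x-1\le\frac{x}{1-x}\le\frac{\eta y_t\indi(H_t=j)}{q_{t,j}},
\]
and taking expectations gives \eqref{eq:ix}. Let $S_t=\sum_j\hl_{t,j}$. At most one summand is nonzero, so $\E_t[e^{\eta S_t}-1]\le\eta|\cJ|$. By Lemma~\ref{lem:conc}(a), with probability at least $1-e^{-m}$ we have $\eta\sum_tS_t\le\eta|\cJ|T+m$.

Next, $\sum_jq_{t,j}\hl_{t,j}=y_t-2\eta S_t$ and $\sum_jq_{t,j}\hl_{t,j}^2\le2S_t$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$\log\sum_jq_{t,j}e^{-\eta\hl_{t,j}}\le-\eta y_t+3\eta^2S_t$. Therefore
\[
\log q_{t+1,j}\ge\log q_{t,j}+\log(1-1/T)+\eta(y_t-\hl_{t,j})-3\eta^2S_t .
\]
Sum over $t\in I$, and use $1/(T|\cJ|)\le q_{t,j}\le1$ and $T\log(1-1/T)\ge-2$.
\end{proof}

The last lemma is used only for Theorem~\ref{thm:obl}.

\begin{lemma}\label{lem:meanmin}
Let $N\ge m$. Let $X_1,\dots,X_N\in[-V,V]$ be independent, with means at most $\mu$ and average $\overline X$. With probability at least $1-2e^{-m}$,
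\[
\overline X+\min_iX_i\le2\mu+6Vm/N .
\]
\end{lemma}

\begin{proof}
Let $a\in[-V,V]$ be the smallest number with $\sum_i\Pr(X_i\le a)\ge m$. Then $\Pr(\min_iX_i>a)\le e^{-m}$, and $\sum_i\Pr(X_i<a)\le m$. Put $W_i=(X_i-a)_+\in[0,2V]$. Since $W_i=X_i-a+(a-X_i)_+$,
\[
\sum_i\E W_i\le N(\mu-a)+2Vm .
\]
As $e^x\le1+2x$ on $[0,1]$, Markov's inequality for $\exp(\sum_iW_i/(2V))$ shows that $\sum_iW_i\le2\sum_i\E W_i+2Vm$ with probability at least $1-e^{-m}$. On this event, $\overline X\le a+\frac1N\sum_iW_i\le2\mu-a+6Vm/N$. Adding $\min_iX_i\le a$ finishes the proof.
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:main}}

\subsection{Decomposition}

We bound the two terms of \eqref{eq:decomp} separately, after recording some facts about the parameters. Since $\sqrt T\le\Lambda<T/1221$, we have $L\ge16$. Since $\rho\le T$, we have $DM\le T$, and hence $\rho\ge DM$. It follows that
\begin{equation}\label{eq:params}
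|\cJ|\le M\le T,\qquad p_0\ge1-\frac2L\ge\frac12,\qquad\frac1{p_j}\le\frac{MT}{\rho}=\frac\rho D,\qquad 3m\le\rho,\qquad 8\le2B\le\Lambda .
\end{equation}
In particular, a chain has at most $L-1$ epochs. For $j=(k,i)$ we have $2^kp_j\ge\rho^2/(MT)\ge1$. Thus $n_j\le2^{k+1}p_j\le T/2$, and
\begin{equation}\label{eq:run}
\frac{\sqrt{dn_j}}{p_j}\le\sqrt{2dMT}\le\sqrt2\,\rho .
\end{equation}
Finally, $\log(T|\cJ|)+2\le2L$ and $\eta MT=L\rho/D\le\rho$. So Lemma~\ref{lem:master} gives, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:master}
\sum_{t\in I}(y_t-\hl_{t,j})\le6\rho\qquad\text{for every interval $I$ and every slot $j$.}
\end{equation}

\subsection{Upper Bounding $\mathbf{master}$}

In the next two lemmas, $s<T$ is a fixed multiple of $B$, and we use the notation of Section~\ref{sec:chain}.

\begin{definition}
A chain is \emph{accurate} if, for all $t\in[s,\zeta]$ and all $\pi\in\Pi$,
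\begin{align}
\sum_{r=s+1}^t(\hl_{r,j_r}-f_{r,j_r})&\le\Lambda,\label{eq:a}\\
\sum_{r=s+1}^t(f_{r,j_r}-w_r\ell_r)&\le\Lambda,\label{eq:b}\\
\sum_{r=s+1}^t(w_r-1)\,b_r(\pi)&\le\Lambda,\label{eq:c}\\
\sum_{r=s+1}^T\indi(J_r=j_r)/n_{j_r}&\le3L.\label{eq:d}
\end{align}
\end{definition}

\begin{lemma}\label{lem:accurate}
With probability at least $1-4e^{-m}$, more than $m/2$ chains are accurate.
\end{lemma}

\begin{proof}
Different chains occupy different slots. So Lemma~\ref{lem:conc}(b) applies to each of the four families below, where we set $X_r=0$ for $r\le s$. Each application excludes fewer than $m/8$ chains.

For \eqref{eq:a}, take $X_r=\eta\hl_{r,j_r}$. By \eqref{eq:ix}, a chain that is not excluded has left side at most $16/\eta\le\Lambda$.

For \eqref{eq:b} and \eqref{eq:c}, put $\lambda=D/\rho$ and take, respectively,
\[
X_r=-\lambda w_r\ell_r\indi(r\le\zeta)\qquad\text{and}\qquad X_r^\pi=\lambda w_rb_r(\pi).
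\]
The event $r\le\zeta$ is known before round $r$. On it, slot $j_r$ is active, so $\E_r[w_r\ell_r]=f_{r,j_r}$. Also $\E_r[w_r]=1$. By \eqref{eq:params} we have $|X_r|\le1$, and therefore
\[
\E_r[e^{X_r}-1]\le\E_r[X_r]+\E_r[X_r^2]\le\E_r[X_r]+\lambda^2/p_{j_r}.
\]
Over one epoch, the last terms sum to $\lambda^2MT=D$. There are at most $L-1$ epochs, and $16+\log|\Pi|\le D$. So a chain that is not excluded has left side at most $LD/\lambda=\Lambda$.

For \eqref{eq:d}, take $X_r=\indi(J_r=j_r)/n_{j_r}\in[0,1]$. Then $\E_r[e^{X_r}-1]\le2p_{j_r}/n_{j_r}$, which sums to at most $2$ over an epoch. So the left side is at most $2L+16\le3L$.
\end{proof}

The next lemma is the only place where the guarantee of the base algorithm is used.

\begin{lemma}\label{lem:product}
With probability at least $1-e^{-m}$, fewer than $m/2$ chains both satisfy \eqref{eq:d} and fail.
\end{lemma}

\begin{proof}
Condition on the whole schedule $J_1,\dots,J_T$. It is independent of all other sources of randomness, so seeds and outcomes are still generated by the same rules. The schedule determines which chains satisfy \eqref{eq:d}.

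\emph{Step 1: one chain on its own.} Fix a chain satisfying \eqref{eq:d}. The rounds $t_1<\dots<t_h$ in $(s,T]$ with $J_t=j_t$ are now deterministic. So are their weights $w_t$, and the way they divide into runs if no copy is retired. By \eqref{eq:d}, there are at most $L+3L=4L$ runs.

Consider the following game with at most $h$ steps. At step $g$, an opponent chooses an environment. In the adaptive case it may choose any member of $\cZ$; in the oblivious case it must choose $z_{t_g}$. The run that owns round $t_g$ is then queried and updated in that environment. The state of the game consists of the state of the current run and the vector, indexed by $\pi$, of the weighted sums $\sum w(\ell-b(\pi))$ so far. Let $Y$ be the largest entry of this vector. The game ends when $Y$ leaves $(-10\Lambda,600\Lambda]$ or the steps run out. The opponent wins if the final value $Y_{\rm end}$ exceeds $600\Lambda$.

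Fix a strategy of the opponent. Consider a run in slot $j$ that begins before the game ends, and condition on all earlier steps. The strategy is then an adversary of the permitted type for $\cA_{n_j}$. The number of steps that the run plays is a stopping time bounded by $n_j$. By Definition~\ref{def:stop} and \eqref{eq:run}, its regret, multiplied by $1/p_j$, has conditional mean at most $\sqrt2\rho$. The maximum of a sum is at most the sum of the maxima, so
\[
\E[Y_{\rm end}]\le4L\cdot\sqrt2\rho\le6\Lambda .
\]
One step changes $Y$ by at most $1/p_j\le\Lambda$, so $Y_{\rm end}\ge-11\Lambda$. By Markov's inequality for $Y_{\rm end}+11\Lambda$, the opponent wins with probability at most $17/611<1/32$.

\emph{Step 2: all chains together.} For chain $i$, let $v_{i,g}(\omega)$ be the supremum of the opponent's winning probability from state $\omega$ after $g$ steps. It equals one if the opponent has already won. Step 1 shows that it is at most $1/32$ at the start. By the Bellman equation,\footnote{For countable spaces this is elementary backward induction. For Borel spaces, the value functions are universally measurable and satisfy the same equation \citep[Chapter 8]{BS78}. From a fixed initial state, a universally measurable strategy agrees almost surely with a Borel one, so Step 1 applies to it.} for every permitted environment $z$, the next state $\omega'$ satisfies
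\begin{equation}\label{eq:bellman}
\E[v_{i,g+1}(\omega')\mid\omega,z]\le v_{i,g}(\omega).
\end{equation}

Return to Algorithm~\ref{alg}. Up to round $\zeta$, the training rounds of chain $i$ are steps of its game, with the environments chosen by the real adversary. Queries made by the master do not change the state of this game. Let $V_{t,i}$ be the value of the game at the end of round $t$, frozen after round $\zeta$ or once the game ends.

In round $t$, only the chain with $j_t=J_t$, if there is one, can change its value. It uses a fresh seed and a fresh outcome, so \eqref{eq:bellman} holds conditionally on the entire past. Hence, for any set $S$ of chains satisfying \eqref{eq:d}, the product $\prod_{i\in S}V_{t,i}$ is a nonnegative supermartingale. It starts at most at $32^{-|S|}$, and it ends at one if all chains in $S$ fail. So they all fail with probability at most $32^{-|S|}$.

A union bound over sets of size $\lceil m/2\rceil$ gives $2^m32^{-m/2}=2^{-3m/2}\le e^{-m}$. Averaging over the schedule completes the proof.
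\end{proof}

For $s\le t$, write $Q(s,t)=\max_{\pi\in\Pi}\sum_{r=s+1}^t(y_r-b_r(\pi))$. Then $\mathbf{master}=Q(0,t)$. Note that $Q(s,t)\le Q(s,r)+Q(r,t)$ for $s\le r\le t$, and that $Q(s,t)\le2(t-s)$.

\begin{lemma}\label{lem:stitch}
Suppose that \eqref{eq:master} holds, and that every multiple $s<T$ of $B$ has an accurate chain that does not fail. Then $Q(s,t)\le609\Lambda$ for every such $s$ and every $t\in[s,T]$.
\end{lemma}

\begin{proof}
We use backward induction on $s$. Take an accurate chain from $s$ that does not fail. Apply \eqref{eq:master} on each of its epochs, and then \eqref{eq:a} and \eqref{eq:b}. For $t\in[s,\zeta]$, this gives
\begin{equation}\label{eq:follow}
\sum_{r=s+1}^ty_r\le\sum_{r=s+1}^tw_r\ell_r+8\Lambda .
\end{equation}
Together with \eqref{eq:c}, we obtain
\begin{equation}\label{eq:QY}
Q(s,t)\le Y_t+9\Lambda .
\end{equation}
Suppose the chain's copy is retired in round $\zeta$, and that its epoch began in round $s_0+1$. The retirement rule says that $\sum_{r=s_0+1}^{\zeta}y_r<\sum_{r=s_0+1}^\zeta w_r\ell_r-\theta$. Add \eqref{eq:follow} at $t=s_0$, and use \eqref{eq:c} at $t=\zeta$. This gives
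\begin{equation}\label{eq:retire}
Q(s,\zeta)\le Y_\zeta+9\Lambda-\theta .
\end{equation}

Let $\tau$ be the first round in $(s,\zeta]$ with $Y_\tau\le-10\Lambda$, and let $\tau=\zeta$ if there is none. Since the chain does not fail, $Y_t\le600\Lambda$ for all $t\le\tau$. So \eqref{eq:QY} proves the claim for $t\le\tau$.

Now let $t>\tau$. Then $\tau<T$, so either $Y_\tau\le-10\Lambda$ or the copy was retired in round $\tau$. By \eqref{eq:QY} in the first case and \eqref{eq:retire} in the second, $Q(s,\tau)\le-\Lambda$. Let $s'$ be the smallest multiple of $B$ with $s'\ge\tau$, so that $s'>s$. Then
\[
Q(s,\min\{t,s'\})\le-\Lambda+2B\le0 .
\]
This proves the claim if $t\le s'$. If $t>s'$, then $s'<T$, and the induction hypothesis gives $Q(s,t)\le Q(s',t)\le609\Lambda$.
\end{proof}

\subsection{Upper Bounding $\mathbf{train}$}

\begin{lemma}\label{lem:train}
With probability at least $1-e^{-m}$, we have $\sum_{r\le t}(\ell_r-y_r)\le612\Lambda$ for all $t\le T$.
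\end{lemma}

\begin{proof}
Let $\cJ_t$ be the set of slots that are active when $J_t$ is drawn. Put $P_t=\sum_{j\in\cJ_t}p_j$ and $e_t=\sum_{j\in\cJ_t}p_j(w_{t,j}\ell_t-y_t)$. Then
\[
\ell_t-y_t-e_t=\ell_t\indi(J_t\notin\cJ_t)-(1-P_t)\,y_t\in[-2,1].
\]
Both terms on the right have conditional mean $(1-P_t)\sum_jq_{t,j}f_{t,j}$, so this is a martingale difference. By the maximal Azuma--Hoeffding inequality, with probability at least $1-e^{-m}$ all its partial sums are at most $3\sqrt{Tm/2}\le\Lambda$.

The sum $\sum_{r\le t}e_r$ equals the sum of $p_jG_j$ over all copies created up to round $t$, where $G_j$ is the latest value for that copy. Each such value is at most $\theta+1/p_j\le611\Lambda$. There are $mT/2^k$ copies with epoch length $2^k$, and their rates sum to $m/M=1/L$. So the rates of all copies sum to at most one, and $\sum_{r\le t}e_r\le611\Lambda$.
\end{proof}

\subsection{Combining the Pieces}

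Take a union bound over \eqref{eq:master}, Lemma~\ref{lem:train}, and Lemmas~\ref{lem:accurate} and~\ref{lem:product} for every $s$. All of them hold with probability at least $1-(5T+2)e^{-m}\ge1-\delta$. For each $s$, more than $m/2$ chains are then accurate, and fewer than $m/2$ accurate chains fail. Thus Lemma~\ref{lem:stitch} applies. By \eqref{eq:decomp}, $\Reg_t\le612\Lambda+609\Lambda=1221\Lambda$ for all $t\le T$. \qed

\section{Detailed Proof of Theorem~\ref{thm:obl}}

\subsection{The Upper Bound}

We may assume $(d+m)m\le T/64$, since otherwise the bound is trivial. Put
\[
N=\bigl\lceil(m^2T/(d+m))^{1/3}\bigr\rceil,\qquad n=\lceil T/(2N)\rceil,\qquad\kappa=\sqrt{NTm},\qquad\eta=m/\kappa .
\]
Then $m\le N\le2(mT)^{1/3}$ and $Nm\le T/8$. Run steps 2--4 of Algorithm~\ref{alg} with slots $\cJ=[N]$ and rates $p_i=1/(2N)$, $p_0=1/2$. Each slot holds one copy of $\cA_n$ for the whole game, and no copy is retired.

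Fix $z_1,\dots,z_T$. Let $\pi$ be the best comparator for this sequence, and write $b_t=b_t(\pi)$. Define $X_i=\sum_{t\le T}w_{t,i}(\ell_t-b_t)$. The regret on the training rounds is exactly $\overline X/2$.

We apply Lemma~\ref{lem:conc}(a) with $c=m$ to the variables $\eta\hl_{t,i}$, and to the variables $\pm\eta w_{t,i}\xi_t$ with $\xi_t\in\{\ell_t,b_t,1\}$. The latter are at most $2N\eta\le1$ in absolute value. As in Lemma~\ref{lem:accurate}, they give deviations of at most $2\eta NT+m/\eta=3\kappa$. So with probability at least $1-(5N+1)e^{-m}$, for all $i\in[N]$,
\begin{gather*}
\sum_t(\hl_{t,i}-f_{t,i})\le\kappa,\qquad\sum_t(f_{t,i}-w_{t,i}\ell_t)\le3\kappa,\qquad\sum_t(w_{t,i}-1)b_t\le3\kappa,\\
\Bigl|\sum_tw_{t,i}-T\Bigr|\le3\kappa,\qquad\sum_t(1-w_{t,0})b_t\le3\kappa .
\end{gather*}
Lemma~\ref{lem:master} gives $\sum_t(y_t-\hl_{t,i})\le8\kappa$ for all $i$, except with probability $e^{-m}$. Adding these inequalities, we get $\sum_tw_{t,0}(\ell_t-b_t)\le X_i+18\kappa$ for every $i$. The left side is twice the regret on the rounds with $J_t=0$. Hence
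\[
\Reg_T\le\tfrac12\bigl(\overline X+\min_iX_i\bigr)+9\kappa .
\]

Now condition on a schedule with $|\sum_tw_{t,i}-T|\le3\kappa$ for all $i$. Each copy faces a fixed sequence of environments and uses its own seeds and outcomes. So the $X_i$ are independent, and $|X_i|\le T+3\kappa\le3T$. The number $n_i$ of training rounds of copy $i$ satisfies $2N|n_i-n|\le3\kappa+2N\le4\kappa$. Truncating or extending its sequence to length $n$ changes its regret by at most $|n_i-n|$. Therefore
\[
\E[X_i\mid J_1,\dots,J_T]\le2N\sqrt{dn}+4\kappa\le2\sqrt{dNT}+4\kappa .
\]
We apply Lemma~\ref{lem:meanmin} conditionally on the schedule. In total, with probability at least $1-(5N+4)e^{-m}\ge1-\delta$,
\[
\Reg_T\le2\sqrt{dNT}+13\kappa+9Tm/N=O\bigl(((d+m)m)^{1/3}T^{2/3}\bigr).
\]
This proves part (a). \qed

\subsection{The Lower Bound}

Put
\[
N=\Bigl\lceil\Bigl(\frac{2T}{d\log(1/(2\delta))}\Bigr)^{1/3}\Bigr\rceil\ge2,\qquad\varepsilon=\frac1{dN^2}\le\frac14 .
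\]
A decision is a pair $(i,a)$ of a \emph{door} $i\in[N]$ and a \emph{key} $a\in[2T]$. An environment is specified by a pair $(i^*,a^*)$. The loss is zero for this pair and one for all others. If $i=i^*$, the observation reveals $a^*$ with probability $\varepsilon$. In all other cases the observation is blank. For each key there is one comparator, which uses that key at a uniformly random door. The best comparator has loss $1-1/N$ per round.

\emph{Expected regret.} Choose a door uniformly at random and keep it. Use an arbitrary key until $a^*$ is revealed, and use $a^*$ afterwards. The expected loss in round $t$ is at most $1-\frac1N(1-(1-\varepsilon)^{t-1})$. Hence
\[
\E[\Reg_n]\le\frac1N\sum_{t=1}^n(1-\varepsilon)^{t-1}\le\frac{\min\{n,1/\varepsilon\}}N\le\frac{\sqrt{n/\varepsilon}}N=\sqrt{dn}.
\]

\emph{Tail of the regret.} Take any algorithm and fix its random seeds. Consider the \emph{blank run}, in which it sees loss one and a blank observation in every round. Let $T_i$ be the number of visits to door $i$ in this run. Draw $(i^*,a^*)$ uniformly. For each door, at least half of the keys are never tried in the blank run. By Jensen's inequality, the true run equals the blank run with probability at least
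\[
\frac1{2N}\sum_{i=1}^N(1-\varepsilon)^{T_i}\ge\frac12(1-\varepsilon)^{T/N}\ge\frac12e^{-2T/(dN^3)}\ge\delta .
\]
After averaging over the seeds, the same bound holds for some fixed $(i^*,a^*)$. On this event $\Reg_T=T/N$. Since $\log(1/(2\delta))\ge\frac12\log(1/\delta)$, we have $N\le2(4T/(d\log(1/\delta)))^{1/3}$. Therefore $T/N\ge\frac14(d\log(1/\delta))^{1/3}T^{2/3}$, which proves part (b). \qed

\section{Proofs of the Applications}

\subsection{Oracle-Efficient Contextual Bandits}

An environment is a loss function together with the context distribution, and $b_t(\pi)$ is the mean loss of policy $\pi$. We use the following facts from \citet[Sections 3 and 5]{BH26}. Their oracle-efficient algorithm with horizon $n$ keeps scores $S_t(\pi)$, with $S_0=0$ and $\E_t[S_t(\pi)-S_{t-1}(\pi)]=-b_t(\pi)$. They define a potential $R(S)\ge\max_\pi S(\pi)$. Their ideal one-round bound and their oracle-round theorem show that, for every history and every current loss function,
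\[
\E_t[\ell_t+R(S_t)-R(S_{t-1})]\le u,
\]
where $u\ge0$ and $R(0)+nu=O(\sqrt{Kn\log(2N)}\log(2Kn))$.

By optional stopping, for every policy $\pi$, every adaptive adversary and every $\tau\le n$,
\[
\E\sum_{t\le\tau}\bigl(\ell_t-b_t(\pi)\bigr)=\E\Bigl[\sum_{t\le\tau}\ell_t+S_\tau(\pi)\Bigr]\le\E\Bigl[\sum_{t\le\tau}\ell_t+R(S_\tau)\Bigr]\le R(0)+nu .
\]
So Theorem~\ref{thm:main} applies with $\Pi=\{\pi\}$ and $d=O(K\log(2N)\log^2(2KT))$. The resulting algorithm does not depend on $\pi$, and it is oracle-efficient.

By the Azuma--Hoeffding inequality and a union bound, with probability $1-\delta$ the total loss of every policy on the realized contexts is within $O(\sqrt{T\log(2N/\delta)})$ of $\sum_tb_t(\pi)$. For loss functions fixed in advance, choose $\pi$ to minimize the deterministic quantity $\sum_tb_t(\pi)$. Replacing $\delta$ by $\delta/2$ proves Corollary~\ref{cor:oracle}. \qed

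\subsection{Cross-Learning Contextual Bandits}\label{app:cross}

There are $K\ge2$ arms and finitely many contexts. In round $t$, the adversary chooses losses $\ell_{t,c}(a)\in[0,1]$. A context $c_t$ is then drawn from an unknown distribution $\nu$. The learner sees $c_t$, plays $a_t$, incurs $\ell_{t,c_t}(a_t)$, and observes $\ell_{t,c}(a_t)$ for all $c$. A policy $\pi$ maps contexts to arms, and $b_t(\pi)=\sum_c\nu(c)\ell_{t,c}(\pi_c)$.

The base algorithm reuses the last observed losses of each arm, with a discount, until that arm is played again. The waiting time then acts as an importance weight, an idea due to \citet{NV14}. Let $\beta=\sqrt{\log K/(4Kn)}$ and $h_1=0$. In round $t$, play $a_t\sim\phi_{t,c_t}$, where
\[
\phi_{t,c}(a)\propto\exp\Bigl(-\beta\sum_{r<t}h_{r,c}(a)\Bigr),\qquad
h_{t+1,c}(a)=e^{-\beta}\begin{cases}\ell_{t,c}(a)&\text{if }a=a_t,\\ h_{t,c}(a)&\text{otherwise.}\end{cases}
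\]

\begin{lemma}
For every policy $\pi$, this algorithm has stopped regret parameter $36K\log K$ against adaptive adversaries, with $\Pi=\{\pi\}$.
\end{lemma}

\begin{proof}
Let $P_t(a)=\sum_c\nu(c)\phi_{t,c}(a)$ be the probability of playing $a$. Then $\E_t[h_{t+1,c}(a)]=e^{-\beta}\bar h_{t,c}(a)$, where
\[
\bar h_{t,c}(a)=h_{t,c}(a)+P_t(a)\bigl(\ell_{t,c}(a)-h_{t,c}(a)\bigr)\in[0,1].
\]
Since $h_t\in[0,1]$, both $\phi_{t,c}(a)$ and $P_t(a)$ change by a factor in $[e^{-\beta},e^\beta]$ in each round. Define
\[
U_t=\sum_c\nu(c)\frac{h_{t,c}(\pi_c)}{P_t(\pi_c)},\qquad V_t=\sum_a\sum_c\frac{\nu(c)\phi_{t,c}(a)}{P_t(a)}\,h_{t,c}(a).
\]
Both are nonnegative and vanish at $t=1$. Each arm contributes at most one to $V_t$, and contributes nothing until it is played. So $V_{\tau+1}\le\min\{K,n\}$. Let $\overline V_t\le K$ be defined like $V_t$, with $\bar h_t$ in place of $h_t$. Then
\begin{align*}
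\E_t[U_{t+1}]&\le U_t+\sum_c\nu(c)\bigl(\ell_{t,c}(\pi_c)-h_{t,c}(\pi_c)\bigr),\\
\E_t[V_{t+1}]&\ge e^{-3\beta}\,\overline V_t\ge V_t+\sum_c\nu(c)\langle\phi_{t,c},\ell_{t,c}-h_{t,c}\rangle-3\beta K .
\end{align*}
By optional stopping,
\begin{align*}
\E\sum_{t\le\tau}\sum_c\nu(c)\bigl(h_{t,c}(\pi_c)-\ell_{t,c}(\pi_c)\bigr)&\le0,\\
\E\sum_{t\le\tau}\sum_c\nu(c)\langle\phi_{t,c},\ell_{t,c}-h_{t,c}\rangle&\le\sqrt{Kn}+3\beta Kn .
\end{align*}
For each context, the standard bound for exponential weights holds on every sample path:
\[
\sum_{t\le\tau}\bigl(\langle\phi_{t,c},h_{t,c}\rangle-h_{t,c}(\pi_c)\bigr)\le\frac{\log K}\beta+\beta n .
\]
Average this over $c\sim\nu$ and add the two previous inequalities. We obtain
\[
\E[\Reg_\tau]\le\frac{\log K}{\beta}+4\beta Kn+\sqrt{Kn}\le6\sqrt{Kn\log K}.\qedhere
\]
\end{proof}

Corollary~\ref{cor:cross} now follows from Theorem~\ref{thm:main}. Replacing $b_t(\pi)$ by the realized loss $\ell_{t,c_t}(\pi_{c_t})$ adds $O(\sqrt{T\log(1/\delta)})$, by the Azuma--Hoeffding inequality.

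\end{document}
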